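# Minimax-Optimal Budget Allocation in Data Market Environments Using Residual-Driven Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A data market spends a consumer's budget of $B$ accesses on model updates from $n$ providers, without knowing whose updates are useful. Zhao et al. (2023) proposed to score each update with the consumer's utility function and to sample providers adaptively. Their guarantee concerns one-step gains along the training path. It leaves open how good a model the budget can buy.

We answer this question for convex losses that the market can evaluate but not differentiate. We assume that an unknown mixture of providers, changing at most $m-1$ times, *covers* the consumer's gradient. All other providers may collude. For bounded updates, the dimension-free minimax excess loss is, up to absolute constants,
$$\min\Big\{\frac1{\sqrt B}+\frac{n\sqrt m}{B},\ \sqrt{\frac nB},\ 1\Big\}.$$
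Thus, once $B\ge mn^2$, the market is as good as one known and honest provider. Every non-adaptive sampler has rate at best $\sqrt{n/B}$. Our algorithm does not know $m$. A variant loses one logarithm, uses three utility evaluations per access, and extends to nonconvex losses. For deterministic updates and a fixed mixture, the optimal rate is $B^{-1/2}+(n/B)^{3/2}$ up to logarithms.

## 1 Introduction

A consumer comes to a data market with a utility function and a budget. The market arbiter buys model updates from providers, pays for each access, and returns a trained model. Deciding which updates to buy is the *budget allocation* problem.

Consider a hospital that can score any diagnostic model on a private benchmark, and a thousand clinics that sell gradient updates. Some clinics have patients like the hospital's, mixed with many others. Some have wrong labels, and some fabricate updates. The useful clinics may also change during training. If a clinic with exactly the right data were known, order $\varepsilon^{-2}$ updates would give excess loss $\varepsilon$. How much more must the hospital pay because no such clinic is known?

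Zhao et al. (2023) treat this as an adversarial bandit problem and solve it with online stochastic mirror descent (OSMD). The reward of an update is its immediate utility gain. Their average regret, against a sequence of providers with at most $m-1$ changes, is $\tilde O(\sqrt{nm/B})$. This regret is measured at the parameters that the sampler itself visits, so it does not bound the loss of the delivered model. Bandit theory suggests that the search should multiply the training cost by $n$, since finding an $\varepsilon$-good arm among $n$ takes order $n/\varepsilon^2$ samples.

We show that the search cost is additive, and that for fixed $m$ it grows only as $1/\varepsilon$. The budgets that are necessary and sufficient for excess loss $\varepsilon$ are as follows.

| Updates | Sampling | Optimal budget |
|---|---|---|
| stochastic | fixed in advance | $\Theta(n/\varepsilon^2)$ |
| stochastic, at most $m-1$ changes | adaptive | $\Theta\big(\varepsilon^{-2}+\frac n\varepsilon\min\{\sqrt m,\frac1\varepsilon\}\big)$ |
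| deterministic, no changes | adaptive | $\tilde\Theta(\varepsilon^{-2}+n\varepsilon^{-2/3})$ |

The key is to change what providers are rewarded for. The arbiter tries to reconstruct the consumer's gradient from the purchased updates. It rewards an update by its absolute inner product with the *residual*, the part of the gradient that is still missing. Utility evaluations reveal this inner product, although the residual itself is never seen. The squared rewards measure decreases of the squared residual, so they telescope. They also control the variance term in the sampler's regret. Progress in training therefore pays for the variance of the search.

**Contributions:** We determine the minimax rate of budget allocation up to absolute constants (Theorems 4.2 and 4.3). We attain it within a factor $\log B$ using three evaluations per access, with extensions to imperfect coverage and nonconvex losses (Theorem 4.4). We also determine the rate for deterministic updates up to logarithms (Theorem 5.1).

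**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathcal W$ is the unit ball of $\mathbb R^d$, and $\Pi$ is Euclidean projection. $\mathcal P_{n-1}$ is the probability simplex on $[n]$, and $H_N=\sum_{k\le N}1/k$. We write $\operatorname{sh}_\nu(x)=\operatorname{sign}(x)\max\{|x|-\nu,0\}$. The letter $C$ denotes absolute constants, and $B\ge3$ throughout.

**Organization:** Section 2 reviews related work and Section 3 gives the model. Section 4 presents the sampler and its guarantees. Section 5 treats deterministic updates, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

We take from Zhao et al. (2023) the market, payment by access, the clipped simplex, and the benchmark with $m-1$ changes. We change the reward, the mirror map, and the way updates enter the model.

Several papers use a target loss to choose among sources. Faw et al. (2020) are closest in their access model. They assume a value oracle for the target loss and a target that is a fixed mixture of the sources, and they run a tree search over mixtures for strongly convex losses. Zeno (Xie et al., 2019) and MeritFed (Tupitsa et al., 2024) use a validation loss to tolerate a majority of harmful workers. Both query all $n$ workers in each round, so with one good worker their stochastic error terms are of order $\sqrt{n/B}$ at best. Mansour et al. (2021) study how many target examples are needed to choose a mixture. Das et al. (2026) analyze the convergence of bilevel data mixing. To our knowledge, none of these works determines the optimal number of accesses.

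Our algorithms combine known tools. Matching pursuit is due to Mallat and Zhang (1993), and its rescaled form to Petrova (2016). Carrying a residual across iterations appears in boosting (Grubb and Bagnell, 2011) and in error feedback (Stich et al., 2018). Those analyses assume that each step captures a fixed fraction of the residual, whereas our arbiter must search for a provider that captures any of it. The squared-residual potential goes back to Blackwell (1956). Removing bias by random truncation follows Rhee and Glynn (2015), and its use with estimators of mean squared error $O(1/k)$ follows Asi et al. (2021).

Our lower bounds use the hidden-direction method of Nemirovski and Yudin (1983) and chains similar to those of Woodworth and Srebro (2016). The expression $n\varepsilon^{-2/3}+\varepsilon^{-2}$ also arises in a different problem, minimizing the maximum of $n$ convex losses (Carmon et al., 2021; Asi et al., 2021).

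## 3 Preliminaries and Market Model

**Data Consumer** supplies a utility $U$ and a budget $B$. We work with the loss $F=-U$. We assume that $\|\nabla F\|\le1$ and that $\nabla F$ is $L$-Lipschitz for a known $L<\infty$. The constant $L$ does not enter our convex rates. Unless stated otherwise, $F$ is convex, and a model $\hat w\in\mathcal W$ is judged by
$$\operatorname{Err}(\hat w)=F(\hat w)-\min_{\mathcal W}F.$$

**Data Providers** answer an access with a vector of norm at most one. Let $\mathcal F_s$ be the history before access $s$. It includes the parameter $w$ to be sent and all past coins of the arbiter. Provider $i$ has an answer distribution $\mathcal D_{s,i}$, which may depend arbitrarily on $\mathcal F_s$ and on $F$. The arbiter draws a provider $i_s$ and receives $g_s\sim\mathcal D_{s,i_s}$.

**Assumption 3.1 ($(m,\beta)$-coverage).** There are $\mathcal F_s$-measurable weights $\lambda_s\in\mathcal P_{n-1}$, changing at most $m-1$ times almost surely, such that at every access
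$$\langle u,\nabla F(w)\rangle\le\sum_{i=1}^n\lambda_{s,i}\,\mathbb E_{g\sim\mathcal D_{s,i}}|\langle u,g\rangle|+\beta\|u\|\qquad\text{for all }u\in\mathbb R^d.\tag{1}$$

Every market satisfies this for some $\beta\le1$. It holds with $\beta=0$ in the following cases.

- At each access, some unknown provider returns an unbiased stochastic gradient of $F$ or of $U$, and its identity changes at most $m-1$ times.
- $F$ is an unknown mixture of the providers' losses, and the providers return stochastic gradients.
- Provider $i$ returns the gradient on an example drawn from $P_i$, and the consumer's distribution satisfies $P_0\le\kappa\sum_i\lambda_iP_i$. Then (1) holds for $F/\kappa$, so our bounds on $\operatorname{Err}$ are multiplied by $\kappa$.

The last case includes covariate shift with a bounded density ratio. It also includes a provider with a fraction $\phi$ of corrupted labels, for which $\kappa=1/(1-\phi)$. No mixture of providers needs to be unbiased.

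**Market Arbiter** pays one unit per access and makes accesses sequentially. As in the algorithm of Zhao et al. (2023), it uses the utility only through evaluations. Since $d+1$ evaluations approximate a gradient, providers matter when the model is too large for this. We therefore require the numbers of accesses and evaluations to be independent of $d$.

For a tolerance $\nu$ and $\mu=\min\{1,\nu/L\}$, the arbiter can compute
$$D(w,v)=\frac{F(w+\mu v)-F(w)}{\mu},\qquad |D(w,v)-\langle\nabla F(w),v\rangle|\le\nu\quad\text{for }\|v\|\le1.\tag{2}$$
The inequality survives evaluation errors of size $\nu\mu/4$, and it is all that Section 4 uses. There we take $\nu=1/B$. In the convex case, all queries lie in $2\mathcal W$.

## 4 Residual-Driven Sampler

Fix $\alpha\in(0,1/2]$, let $\mathcal A=\mathcal P_{n-1}\cap[\alpha/n,\infty)^n$, and let $p_1$ be uniform. At access $s$, the arbiter draws $i_s\sim p_s$ and computes a reward $Y_s\ge0$. It then takes an OSMD step with the Euclidean mirror map:
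$$p_{s+1}=\Pi_{\mathcal A}\Big(p_s+\eta\,\frac{Y_s}{p_{s,i_s}}\,e_{i_s}\Big),\qquad\eta=\frac{\alpha^2}{16n^2}.\tag{3}$$
The projection takes $O(n\log n)$ time. The learning rate depends on neither $m$ nor $B$.

The model is trained on gradient estimates $\hat g_t$, starting from $w_1=0$:
$$w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma_t\hat g_t),\qquad\gamma_t=\Big(2\Big/\sum_{l\le t}\|\hat g_l\|^2\Big)^{1/2}.\tag{4}$$
No step is taken while the sum is zero.

Our first algorithm keeps one residual for the whole run. Define $A_tv=(v,\langle v,w_t\rangle)/\sqrt2\in\mathbb R^{d+1}$ and
$$r_t=\sum_{l<t}A_l\big(\nabla F(w_l)-\hat g_l\big).$$
The extra coordinate records the error that the estimates make along the iterates. The arbiter does not know $r_t$, but it can measure inner products with it.

> **Algorithm 1: Sampling with a cumulative residual**
>
> For $t=1,\dots,B$:
> 1. Draw $i_t\sim p_t$ and buy an update $g_t$ at $w_t$.
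> 2. With $v_l=(g_t+\langle g_t,w_t\rangle w_l)/2$, compute $\hat x_t=\sum_{l<t}\big(D(w_l,v_l)-\langle\hat g_l,v_l\rangle\big)$. This estimates $\langle r_t,A_tg_t\rangle$.
> 3. Set $c_t=\operatorname{sh}_1(\hat x_t)$.
> 4. Apply (3) with $Y_t=|c_t|$, and apply (4) with $\hat g_t=c_tg_t$.
>
> Output the average of $w_1,\dots,w_B$.

Algorithm 1 makes $O(B^2)$ evaluations. To need only $O(B)$, we reconstruct each gradient separately. Let $h$ approximate $\nabla F(w)$. A *correction along* $v$ replaces $h$ by $h+cv$, where
$$c=\operatorname{sh}_\nu\big(D(w,v)-\langle h,v\rangle\big).$$
A *pursuit step* with update $g$ is a correction along $g$, followed by a correction along the new $h/\|h\|$ if $h\ne0$. Its *coefficient* is the value of $c$ in the first correction. An accurate reconstruction takes many steps, so we stop at a random time and reweight.

> **Algorithm 2: Sampling with a truncated residual**
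>
> Let $N$ be the largest integer with $3NH_N\le B$. For $t=1,\dots,N$, set $h_0=0$ and repeat for $k=1,2,\dots$:
> 1. Draw a provider from the current $p$ and buy an update at $w_t$.
> 2. Make a pursuit step from $h_{k-1}$ to $h_k$, with coefficient $c_k$.
> 3. Apply (3) with reward $k|c_k|$.
> 4. If $k<N$, continue with probability $k/(k+1)$. On stopping, set $K=k$ and apply (4) with $\hat g_t=\sum_{j\le K}j\,(h_j-h_{j-1})$.
>
> Output the average of $w_1,\dots,w_N$. If access $B+1$ would be needed, halt and output $w_1$.

### 4.1 Analysis of Budget Allocation

Both algorithms rest on one property of the sampler. Let
$$y_s=\sum_i\lambda_{s,i}\,\mathbb E[Y_s\mid\mathcal F_s,\ i_s=i]$$
be the reward that the covering mixture would earn, and define
$$W(M)=\min\Big\{16M+\frac{32mn^2}{\alpha^2},\ \frac{2nM}{\alpha}\Big\}\ \ge\ 4M.$$

**Lemma 4.1.** *Suppose the rewards and the number $S$ of accesses are bounded, and $\{S\ge s\}\in\mathcal F_s$ for all $s$. Then*
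$$\mathbb E\sum_{s\le S}y_s\le\frac18\,\mathbb E\sum_{s\le S}Y_s^2+W(\mathbb ES).$$

We state the results for $\alpha=1/2$. For other values, replace $n$ by $n/(2\alpha)$ in the upper bounds. Put
$$\varepsilon_B=\min\Big\{\frac1{\sqrt B}+\frac{n\sqrt m}B,\ \sqrt{\frac nB}\Big\},\qquad\text{so that}\quad\sqrt{W(B)}\le12B\varepsilon_B.$$

**Theorem 4.2.** *Under $(m,0)$-coverage, Algorithm 1 satisfies $\mathbb E\operatorname{Err}(\hat w)\le120\,\varepsilon_B$.*

No arbiter does better, even on linear losses.

**Theorem 4.3.** *Fix $n,m,B,T$, and let $d$ be sufficiently large. Consider any randomized arbiter that makes at most $B$ accesses and $T$ exact evaluations in $2\mathcal W$.*

*(a) There is a market with $(m,0)$-coverage in which $\mathbb E\operatorname{Err}(\hat w)\ge\min\{1,\varepsilon_B\}/C$.*

*(b) If the arbiter draws its sequence of providers in advance, there is a market with $(1,0)$-coverage in which $\mathbb E\operatorname{Err}(\hat w)\ge\min\{1,\sqrt{n/B}\}/C$.*

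*In both markets $F$ is linear. At each access, one provider is an unbiased stochastic gradient oracle for $U$, and all others return zero.*

**Theorem 4.4.** *Assume $(m,\beta)$-coverage, and let*
$$\bar\varepsilon=38(B/N)\varepsilon_B+\sqrt2\beta=O(\varepsilon_B\log B+\beta).$$
*Algorithm 2 makes at most three evaluations per access and has the following guarantees.*

*(a) If $F$ is convex, then $\mathbb E\operatorname{Err}(\hat w)\le15\bar\varepsilon$.*

*(b) Let $F$ be possibly nonconvex, with $F(0)-\inf F\le\Delta$. Replace (4) by unprojected steps of size $\gamma=\sqrt{\Delta/(8L)}/(N\bar\varepsilon)$, and replace the average by a uniformly random iterate. Then*
$$\mathbb E\|\nabla F(\hat w)\|^2\le12\sqrt{L\Delta}\,\bar\varepsilon+2\bar\varepsilon^2.$$

For $\beta=0$ and $B\ge mn^2$, part (b) is the usual rate of stochastic gradient descent with $B$ honest gradients, up to logarithms. Only its stepsize requires bounds on $m$ and $\beta$.

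Bounded updates cannot be replaced by updates with bounded second moment. Appendix A.3 shows that the lower bound then becomes $\min\{1,\sqrt{n/B}\}$, even for adaptive samplers and $m=1$.

### 4.2 Analysis of Revenue Allocation

We keep the rule of Zhao et al. (2023) that a provider's revenue is its number of accesses. The three properties they discuss carry over.

- **Symmetry.** Both algorithms are invariant in law under relabeling of the providers.
- **Efficiency.** Payments sum to the budget spent. This is exactly $B$ for Algorithm 1 and at most $B$ for Algorithm 2.
- **Null player.** If the rewards of provider $i$ are always zero, then $p_{s,i}$ is nonincreasing. It equals $\alpha/n$ as soon as $\eta\sum_{l<s}Y_l\ge1$.

To see the last property, write the projection in (3) as $p_{s+1,j}=\max\{\alpha/n,\tilde p_j-\theta\}$, where $\tilde p$ is the point being projected. Summing over $j$ gives $1\ge1+\eta Y_s-n\theta$, so $\theta\ge\eta Y_s/n$. A null provider loses at least this much at each access until it reaches the floor, and it starts less than $1/n$ above the floor.

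## 5 Full-Gradient Oracles

In Theorem 4.3, the useful provider is hard to find because its useful answers are rare. Providers that return full gradients cannot hide in this way. Call a market *deterministic* if provider $i$ always answers $g_i(w)$ for a fixed function $g_i$, and (1) holds with $\beta=0$ and one fixed $\lambda$. The main example is a finite sum $F=\sum_i\lambda_if_i$ with unknown weights and $g_i=\nabla f_i$.

**Theorem 5.1.** *Let $\varepsilon_B'=\min\{1,\ B^{-1/2}+(n/B)^{3/2}\}$.*

*(a) There is an arbiter that makes at most $B$ accesses and $O(B\log B)$ exact evaluations, and achieves $\mathbb E\operatorname{Err}(\hat w)\le C\varepsilon_B'\log^3B$ in every deterministic market.*

*(b) For any arbiter as in Theorem 4.3, and sufficiently large $d$ and $L$, there is a deterministic market with $\mathbb E\operatorname{Err}(\hat w)\ge\varepsilon_B'/C$. In this market, $g_i=\nabla f_i$ for convex $f_i$, and $F=\sum_i\lambda_if_i$.*

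The algorithm is given in Appendix A.5. It tests the size of the residual and accesses all providers when pursuit stalls. A stall at accuracy $\delta$ lets it move $p$ closer to $\lambda$ by order $\delta$ in relative entropy. Such stalls therefore cost $\tilde O(n/\delta)$ accesses in total. Errors below $\delta$ are corrected in expectation by occasional random sweeps, which contribute $\tilde O(\delta\sqrt{n/B})$ to the loss. Taking $\delta\approx n/B$ gives the exponent $3/2$.

## 6 Conclusion

We determined how good a model a data market can deliver for a given budget when the utility is a black box. With residuals as rewards, the cost of finding useful providers is added to the cost of training. For large budgets it is of lower order, even if almost all providers collude.

Several questions remain. We do not know whether the logarithm in Theorem 4.4 is needed with $O(1)$ evaluations per access, and Theorem 5.1 treats only a fixed mixture. Our guarantees concern the utility that the consumer supplies, so generalization from a finite hold-out set needs a separate argument. Finally, our accesses are sequential, and the best trade-off between budget and communication rounds is open.

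## A Technical proofs

### A.1 Proof of Lemma 4.1

Let $\hat u_s=Y_se_{i_s}/p_{s,i_s}$ and $q_s=(1-\alpha)\lambda_s+(\alpha/n)\mathbf 1\in\mathcal A$. Projection is nonexpansive, so
$$2\eta\langle q_s-p_s,\hat u_s\rangle\le\|p_s-q_s\|^2-\|p_{s+1}-q_s\|^2+\eta^2\|\hat u_s\|^2.$$
We sum over each of the at most $m$ intervals on which $q_s$ is constant. The simplex has squared diameter at most $2$. Also $\langle p_s,\hat u_s\rangle=Y_s$ and $\|\hat u_s\|\le nY_s/\alpha$. Hence, on every sample path,
$$\sum_s\langle q_s,\hat u_s\rangle\le\sum_sY_s+\frac{16mn^2}{\alpha^2}+\frac1{32}\sum_sY_s^2.$$
Rewards are nonnegative and $q_s\ge\lambda_s/2$, so $\mathbb E[\langle q_s,\hat u_s\rangle\mid\mathcal F_s]\ge y_s/2$. Using $2Y\le Y^2/16+16$, we obtain
$$\mathbb E\sum_sy_s\le\frac18\mathbb E\sum_sY_s^2+16\,\mathbb ES+\frac{32mn^2}{\alpha^2}.$$

For the second bound, $\lambda_{s,i}\le(n/\alpha)p_{s,i}$ and Jensen's inequality give
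$$y_s\le\sqrt{(n/\alpha)\,\mathbb E[Y_s^2\mid\mathcal F_s]}\le\frac18\mathbb E[Y_s^2\mid\mathcal F_s]+\frac{2n}\alpha.$$
Summing completes the proof. ∎

The second bound uses only $p_{s,i}\ge\alpha/n$. It therefore also holds for uniform sampling, which with the next proof gives the upper bound in the first row of the table in Section 1.

### A.2 Proof of Theorem 4.2

Put $a_t=A_t\nabla F(w_t)$ and $x_t=\langle r_t,A_tg_t\rangle$. Each $A_t$ has operator norm at most one, and $v_l=A_l^\top A_tg_t$. By (2), $|\hat x_t-x_t|\le B\nu=1$. Lemma B.1(a) gives $c_tx_t\ge Y_t^2$ and $Y_t\ge|x_t|-2$.

Since $r_{t+1}=r_t+a_t-c_tA_tg_t$, we have
$$\|r_{t+1}\|^2\le\|r_t\|^2+2\langle r_t,a_t\rangle-2Y_t^2+(1+Y_t)^2.$$
The vector $u=A_t^\top r_t$ is $\mathcal F_t$-measurable. Applying (1) to it gives $\langle r_t,a_t\rangle\le y_t+2$.

Let $Q=\mathbb E\sum_tY_t^2$. We sum over $t$, and use Lemma 4.1 and $2Y\le Y^2/4+4$:
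$$\mathbb E\|r_{B+1}\|^2+Q\le2\,\mathbb E\sum_ty_t+2\,\mathbb E\sum_tY_t+5B\le\frac Q2+2W(B)+9B.$$
As $W(B)\ge4B$, it follows that
$$\mathbb E\|r_{B+1}\|^2+Q/2\le5W(B).\tag{5}$$

Let $w^\star$ minimize $F$ on $\mathcal W$. By the definition of $A_t$,
$$\sum_t\langle\nabla F(w_t)-\hat g_t,\ w_t-w^\star\rangle=\sqrt2\,\big\langle r_{B+1},(-w^\star,1)\big\rangle\le2\|r_{B+1}\|.$$
Convexity, Lemma B.2 and $\|\hat g_t\|\le Y_t$ now give
$$B\,\mathbb E\operatorname{Err}(\hat w)\le4\sqrt{Q/2}+2\sqrt{\mathbb E\|r_{B+1}\|^2}.$$
By Cauchy–Schwarz and (5), the right side is at most $10\sqrt{W(B)}\le120B\varepsilon_B$. ∎

### A.3 Proof of Theorem 4.3

We use random markets. By averaging, each bound then holds for a fixed market.

Let $v_1,\dots,v_R$ be a uniformly random orthonormal family. For $\rho\in(0,1]$, set
$$F(w)=-\frac\rho R\sum_{j=1}^R\langle v_j,w\rangle,\qquad\text{so that}\quad\min_{\mathcal W}F=-\frac\rho{\sqrt R}.$$
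One provider is *active*. With probability $\rho$ it returns a uniformly chosen $v_j$, and otherwise it returns zero. Its mean is $\nabla U$. All other providers return zero.

In the language of Lemma B.4, a nonzero answer reveals one vector, and each evaluation is a measurement. We also measure the output. Take $\sigma=1/(4\sqrt R)$. On the event of that lemma, if at most $R/4$ vectors are revealed, then
$$F(\hat w)\ge-\frac\rho R\Big(\frac{\sqrt R}2+R\sigma\Big)=-\frac{3\rho}{4\sqrt R}.$$
Therefore
$$\Pr(\text{at most }R/4\text{ answers are nonzero})\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\operatorname{Err}(\hat w)\ge\frac{\rho}{16\sqrt R}.\tag{6}$$

*Part (a).* Taking $\rho=1$ and $R=4B$ gives the lower bound $1/(32\sqrt B)$. For the search term, take
$$k=\max\{1,\min\{m,\lfloor6B/n\rfloor\}\},\qquad\rho=\min\Big\{1,\frac{nk}{6B}\Big\},\qquad R=4k.$$
Choose the active provider uniformly. Redraw it independently after each of the first $k-1$ nonzero answers. For every fixed sequence of draws, the market has $(m,0)$-coverage.

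Consider the wait for the $j$th nonzero answer, where $j\le k$. Condition on the past, the vectors, and the arbiter's coins. While all answers are zero, the arbiter follows a sequence of providers that does not depend on the current active identity. By a union bound, the wait is at most $t$ with probability at most $\rho t/n$.

By Lemma B.5, $k$ nonzero answers occur within $B$ accesses with probability at most $(eB\rho/(nk))^k\le e/6<1/2$. Hence (6) gives
$$\mathbb E\operatorname{Err}(\hat w)\ge\frac{\rho}{32\sqrt k}\ge\frac1C\min\Big\{1,\ \frac{n\sqrt m}B,\ \sqrt{\frac nB}\Big\}.$$
The three terms correspond to the cases $6B<n$, $m\le6B/n$, and $1\le6B/n<m$. The larger of our two lower bounds proves (a).

*Part (b).* Choose one active provider uniformly and keep it fixed. Take $\rho=1$ and $R=4\lceil2B/n\rceil$. The active provider is accessed at most $B/n$ times in expectation. Markov's inequality and (6) give the claim. ∎

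Finally, take the search instance with $m=1$, and multiply $F$ and all answers by $\rho^{-1/2}$. The answers then have second moment at most one, and the expected error is at least $\sqrt\rho/32$. This proves the remark after Theorem 4.4.

### A.4 Proof of Theorem 4.4

Each access needs at most two evaluations, and each round needs one more for $F(w_t)$.

We first ignore the budget cap. After access $B$, extend the market by letting every provider return $\nabla F$. This preserves coverage with no further change of $\lambda_s$.

The round lengths are independent, with $\Pr(K\ge k)=1/k$ for $k\le N$. Hence $M:=\mathbb ES=NH_N\le B/3$. Lemma B.3 with $b=N$ gives
$$\Pr(S>B)\le e^{(e-1)H_N-3H_N}\le1/N.\tag{7}$$

**Step 1: the residuals are small on average.** Within a round, write $a=\nabla F(w_t)$ and $r_k=a-h_k$. Define
$$Z=\mathbb E\sum_{\text{rounds}}\ \sum_{k\le K}k\|r_{k-1}\|^2.$$
Lemma B.1(b) and summation by parts give, in each round,
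$$\sum_{k\le K}k^2c_k^2\le\sum_{k\le K}k^2\big(\|r_{k-1}\|^2-\|r_k\|^2\big)\le2\sum_{k\le K}k\|r_{k-1}\|^2.$$
Thus $\mathbb E\sum_sY_s^2\le2Z$.

Let access $s$ be the $k$th of its round, and put $r=r_{k-1}$. Lemma B.1 gives $|c_k|\ge|\langle r,g_s\rangle|-2\nu$ and $\langle r,a\rangle\ge\|r\|^2-4\nu$. Applying (1) with $u=r$, and using $k\nu\le1$, we get
$$y_s\ge k\big(\|r\|^2-\beta\|r\|-6\nu\big)\ge\frac k2\|r\|^2-\frac k2\beta^2-6.$$
Each round has $\mathbb E\sum_{k\le K}k=N$. Lemma 4.1 therefore yields
$$\frac Z2-\frac{N^2\beta^2}2-6M\le\frac Z4+W(M).$$
Since $4M\le W(M)\le W(B)$, we conclude that
$$Z\le10W(B)+2N^2\beta^2\le N^2\bar\varepsilon^2.\tag{8}$$

**Step 2: bias and second moment.** Let $\mathbb E_t$ denote expectation given the history before round $t$. Providers do not see future coins. We may therefore generate the round by running all $N$ steps as if every coin said "continue", and then discarding the steps after an independent $K$. Put $z_k=\|r_{k-1}\|$ for this full sequence. The conditional contribution of the round to $Z$ is
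$$Z_t=\mathbb E_t\sum_{k\le N}\Pr(K\ge k)\,kz_k^2=\mathbb E_t\sum_{k\le N}z_k^2.$$

Averaging over $K$ gives $\mathbb E_t\hat g_t=\mathbb E_th_N$. The residual norms are nonincreasing, so the bias $b_t=a-\mathbb E_t\hat g_t$ satisfies
$$\|b_t\|^2\le\mathbb E_t\|r_N\|^2\le Z_t/N.$$

Also $\hat g_t=\sum_{k\le K}r_{k-1}-Kr_K$, so $\|\hat g_t\|\le2\sum_{k\le K}z_k$. It follows that
$$\mathbb E_t\|\hat g_t\|^2\le4\,\mathbb E_t\sum_{k,l\le N}\frac{z_kz_l}{\max\{k,l\}}\le8\,\mathbb E_t\sum_kz_k\cdot\frac1k\sum_{l\le k}z_l\le16Z_t.$$
The last step uses Cauchy–Schwarz and Hardy's inequality, $\sum_k(\frac1k\sum_{l\le k}z_l)^2\le4\sum_kz_k^2$. Together with (8), these bounds give
$$\sum_t\mathbb E\|\hat g_t\|^2\le16N^2\bar\varepsilon^2,\qquad\sum_t\mathbb E\|b_t\|^2\le N\bar\varepsilon^2.\tag{9}$$
So far we have used neither convexity nor the rule that produces $w_t$.

**Step 3: optimization.** For (a), convexity, Lemma B.2 and (9) give
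$$N\,\mathbb E\operatorname{Err}(\hat w)\le\Big(8\sum_t\mathbb E\|\hat g_t\|^2\Big)^{1/2}+2\sum_t\mathbb E\|b_t\|\le14N\bar\varepsilon.$$
By (7), the cap adds at most $2/N\le\bar\varepsilon$ to the expected error.

For (b), smoothness and $\langle a,a-b_t\rangle\ge(\|a\|^2-\|b_t\|^2)/2$ give
$$\mathbb E_tF(w_{t+1})\le F(w_t)-\frac\gamma2\|\nabla F(w_t)\|^2+\frac\gamma2\|b_t\|^2+\frac{L\gamma^2}2\,\mathbb E_t\|\hat g_t\|^2.$$
Summing and applying (9), we obtain
$$\frac1N\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\Delta}{\gamma N}+16L\gamma N\bar\varepsilon^2+\bar\varepsilon^2\le12\sqrt{L\Delta}\,\bar\varepsilon+\bar\varepsilon^2.$$
The cap adds at most $1/N\le\bar\varepsilon^2$. ∎

### A.5 Proof of Theorem 5.1(a)

We may assume $B\ge C_0n\log^2B$ for a large constant $C_0$, since otherwise the claim follows from $\operatorname{Err}\le2$. Take $\nu=1/(10^4dB^2)$ in (2).

The arbiter keeps weights $p$, initially uniform, which stay fixed during a round. At the current parameter $w$, write $a=\nabla F(w)$ and $g_i=g_i(w)$, and define
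$$\Gamma=\max_{\|u\|\le1}\Big(\langle u,a\rangle-2\sum_ip_i|\langle u,g_i\rangle|\Big)\ge0.$$

**Subroutines.** A *sweep* accesses all providers and returns $\hat a=\sum_i\xi_ig_i$, where $\xi$ minimizes
$$\Big\|\sum_i\xi_ig_i\Big\|^2-2\sum_i\xi_iD(w,g_i)\qquad\text{over }\|\xi\|_1\le1.$$
The right side of (1) is the support function of $\{\sum_i\lambda_it_ig_i:|t_i|\le1\}$, so $a$ lies in this set. The objective is within $2\nu$ of $\|\sum_i\xi_ig_i-a\|^2-\|a\|^2$. Hence $\|\hat a-a\|\le2\sqrt\nu$.

A *test* of $h$ at accuracy $\delta\ge n^{-1/2}$ draws $\ell=\lceil C\log B\rceil$ fresh uniform vectors $v\in\{\pm d^{-1/2}\}^d$. It accepts if the root mean square of $\sqrt d\,(D(w,v)-\langle h,v\rangle)$ is at most $\delta/2$. Finite differences change this statistic by at most $\sqrt d\,\nu\le\delta/10$. By Lemma B.6, except with probability $B^{-3}$, the test accepts if $\|a-h\|\le\delta/4$ and rejects if $\|a-h\|>\delta$.

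The routine $\mathrm{Approx}(\delta)$ makes up to $\lceil\log_2B\rceil$ attempts. Each attempt starts from $h=0$, makes $K=\lceil4096/\delta^2\rceil$ pursuit steps with providers drawn from $p$, and tests the result. The routine returns the first accepted $h$. If there is none, it returns the result of a sweep. It has two properties:

1. Its output $X$ satisfies $\mathbb E\|X-a\|^2\le2\delta^2$.
2. If $\Gamma\le\delta/16$, it sweeps with probability at most $1/B$.

The first follows from the guarantees of the test and the sweep, because pursuit residuals have norm at most one.

For the second, Lemma B.1 and the definition of $\Gamma$ give
$$\|r_{k-1}\|^2\le2\,\mathbb E\big[|c_k|\,\big|\,\text{past}\big]+\Gamma\|r_{k-1}\|+8\nu.$$
Put $\psi_k=\mathbb E\|r_k\|^2-\Gamma^2-16\nu$. Then $\psi_{k-1}\le4\,\mathbb E|c_k|$ and $\psi_k\le\psi_{k-1}-\mathbb Ec_k^2$. The sequence is nonincreasing, and $\psi_k\le\psi_{k-1}-\psi_{k-1}^2/16$ while it is positive. Hence $\psi_K\le16/K$, and so $\mathbb E\|r_K\|^2\le\delta^2/64$. By Markov's inequality, each attempt is accepted with probability at least $1/2$.

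**The algorithm.** Let
$$\delta_0=\max\{n^{-1/2},\ C_1n\log B/B\}\le1,$$
and let $J\ge0$ be the largest integer with $2^{-J}\ge\delta_0$. Define $X_0=0$, let $X_j$ be the output of $\mathrm{Approx}(2^{-j})$ for $1\le j\le J$, and let $X_{J+1}$ be the result of a sweep.

The arbiter runs $N=\lfloor B/(C_2\log^2B)\rfloor$ rounds. In each round it selects level $j$ with probability $\pi_j$, where $\pi_j=4^{-j}$ for $1\le j\le J$ and $\pi_{J+1}=1/(2n)$. It computes $X_j$ and $X_{j-1}$, and applies (4) with $\hat g=(X_j-X_{j-1})/\pi_j$. With the remaining probability it uses $\hat g=0$.

If the round contained a sweep, the arbiter then finds a maximizer $u$ in the definition of $\Gamma$, with $\hat a$ in place of $a$. It sets $x_i=|\langle u,g_i\rangle|$ and updates
$$p_i\leftarrow\frac{p_i(1+x_i)}{1+\langle p,x\rangle}.$$
The output is the average iterate, or $0$ if the budget would be exceeded. There are $O(\log B)$ evaluations per access. As before, we first analyze the run without the cap.

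**Cost.** Since $\log(1+x)\ge x/2$ on $[0,1]$, each update decreases $\mathrm{KL}(\lambda\|p)$ by at least
$$\tfrac12\langle\lambda,x\rangle-\langle p,x\rangle\ge\tfrac12\big(\langle u,a\rangle-2\langle p,x\rangle\big)\ge\tfrac12\big(\Gamma-4\sqrt\nu\big).$$
The divergence starts at no more than $\log n$. So the sum of $\Gamma$ over rounds containing a sweep is at most $2\log n+1$. A round contains at most two sweeps. The sweeps in rounds with $\Gamma>\delta_0/16$ therefore cost at most $32n(2\log n+1)/\delta_0$, which is at most $B/2$ for large $C_1$.

Now count all other accesses. Since $4^J\le n$, a round has at most $b=Cn\log B$ of them. By the choice of $\pi_j$ and property 2, their conditional mean per round is at most $C(J+1)\log B$. For large $C_2$, these means sum to at most $B/8$. By Lemma B.3, the total exceeds $B/2$ with probability at most $e^{-B/(4b)}$. This is at most $1/B$ for large $C_0$.

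**Error.** Given the past, the levels telescope in expectation. Thus $\hat g$ has mean $\hat a$ and bias at most $2\sqrt\nu$. Property 1 and $2^{-J}<2\delta_0$ give
$$\mathbb E\|\hat g\|^2=\sum_j\frac{\mathbb E\|X_j-X_{j-1}\|^2}{\pi_j}\le C(J+n\delta_0^2).$$
Convexity and Lemma B.2 now yield
$$\mathbb E\operatorname{Err}(\hat w)\le C\sqrt{\frac{J+n\delta_0^2}N}+4\sqrt\nu+\frac2B\le C\log^2B\,\Big(\frac1{\sqrt B}+\Big(\frac nB\Big)^{3/2}\Big).\qquad∎$$

### A.6 Proof of Theorem 5.1(b)

Let $v_1,\dots,v_R$ be a uniformly random orthonormal family, and write $x_j=\langle v_j,w\rangle$. We measure every queried point and the output, in the sense of Lemma B.4.

**The term $B^{-1/2}$.** This is the classical construction. Take $R=B+1$ and $\sigma=1/(14R^{3/2})$. With $\zeta$ uniform on $[-\sigma,\sigma]^R$, let
$$F(w)=\mathbb E_\zeta\max_j\,(x_j-6j\sigma+\zeta_j).$$
This function is convex and $1$-Lipschitz, and it has a Lipschitz gradient. Let every $f_i$ equal $F$.

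If $|x_l|\le\sigma$ for all $l\ge j$, the maximum is never attained at an index above $j$. On the event of Lemma B.4, access $j$ can therefore be answered after revealing only $v_1,\dots,v_j$. The vector $v_R$ stays hidden, so $F(\hat w)\ge-7R\sigma=-1/(2\sqrt R)$. On the other hand, $F(-\sum_jv_j/\sqrt R)\le-1/\sqrt R$. This gives a lower bound of order $B^{-1/2}$.

**The term $(n/B)^{3/2}$.** Take $R=\lceil12B/n\rceil$. If $R>n/2$, then $n\le C\sqrt B$, and the first bound suffices. So assume $R\le n/2$, and set $\sigma=1/(8R^{3/2})$.

Let $\varphi$ vanish on $(-\infty,2\sigma]$. Let its derivative rise linearly from $0$ to $1$ on $[2\sigma,3\sigma]$ and equal $1$ afterwards. Then $\varphi$ is convex and nonnegative, and $\varphi(z)\ge z-3\sigma$. Put $x_0=1/\sqrt R$. For a uniformly random injection $\pi:[R]\to[n]$, define
$$f_{\pi(j)}(w)=\tfrac12\varphi(x_{j-1}-x_j),\qquad F=\frac1R\sum_{j=1}^Rf_{\pi(j)}.$$
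All other providers have loss zero. The function $F$ does not depend on $\pi$, and it vanishes at $\sum_jv_j/\sqrt R$. If $|x_R|\le\sigma$, then
$$F(w)\ge\frac1{2R}\big(R^{-1/2}-\sigma-3R\sigma\big)\ge\frac1{4R^{3/2}}.\tag{10}$$

We simulate the market in stages. In stage $j$, the vectors $v_1,\dots,v_{j-1}$ are revealed. Evaluations and accesses to $\pi(1),\dots,\pi(j-1)$ are answered correctly. An access to $\pi(j)$ reveals $v_j$, is answered correctly, and ends the stage. Every other access is answered by zero.

On the event of Lemma B.4, the simulation agrees with the real market. Indeed, for $l>j$ both $|x_{l-1}|$ and $|x_l|$ are at most $\sigma$, so $\nabla f_{\pi(l)}=0$.

Given the simulated history at the start of stage $j$, the index $\pi(j)$ is uniform over at least $n/2$ providers. The answers do not depend on it until it is accessed. The stage therefore ends within $t$ accesses with probability at most $2t/n$. By Lemma B.5, all $R$ stages finish with probability at most $(2eB/(nR))^R<1/2$.

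Hence (10) applies to the output with probability at least $1/4$. Since $R^{-3/2}\ge\min\{1,(n/B)^{3/2}\}/C$, the proof is complete. ∎

## B Useful lemmas

**Lemma B.1.** *(a) If $|\hat x-x|\le\nu$ and $c=\operatorname{sh}_\nu(\hat x)$, then $cx\ge c^2$ and $|x-c|\le2\nu$.*

*(b) Consider pursuit steps from $h_0=0$, and let $a=\nabla F(w)$ and $r_k=a-h_k$. Then*
$$\|r_k\|^2\le\|r_{k-1}\|^2-c_k^2\quad(k\ge1),\qquad\langle r_k,a\rangle\ge\|r_k\|^2-4\nu\quad(k\ge0).$$

*Proof.* If $c\ne0$, then $x$ has the sign of $c$ and $|x|\ge|c|$. Also $|\hat x-c|\le\nu$. This proves (a).

By (a), a correction along $v$ with $\|v\|\le1$ satisfies $\|r-cv\|^2\le\|r\|^2-c^2$. This proves the first claim of (b), and shows that $\|h_k\|\le\|a\|+\|r_k\|\le2$.

The second claim is trivial if $h_k=0$. Otherwise, $h_k$ is parallel to the unit vector $v$ used in the second correction, and (a) gives $|\langle r_k,v\rangle|\le2\nu$. Hence $|\langle r_k,h_k\rangle|\le4\nu$, and the claim follows from $a=r_k+h_k$. ∎

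**Lemma B.2** (standard; see Orabona, 2019). *For any vectors $\hat g_t$ and any $w^\star\in\mathcal W$, the iterates (4) satisfy*
$$\sum_{t\le N}\langle\hat g_t,w_t-w^\star\rangle\le\Big(8\sum_{t\le N}\|\hat g_t\|^2\Big)^{1/2}.$$

*Proof.* The stepsizes are nonincreasing and $\mathcal W$ has diameter $2$. The usual telescoping argument bounds the left side by $2/\gamma_N+\frac12\sum_t\gamma_t\|\hat g_t\|^2$. Each of the two terms is at most $(2\sum_t\|\hat g_t\|^2)^{1/2}$. ∎

**Lemma B.3.** *Suppose finitely many adapted variables $X_t\in[0,b]$ have conditional means summing to at most $M$. Then $\Pr(\sum_tX_t\ge x)\le\exp\big(((e-1)M-x)/b\big)$.*

*Proof.* Use $e^z\le1+(e-1)z$ on $[0,1]$, condition successively, and apply Markov's inequality. ∎

**Lemma B.4.** *Let $v_1,\dots,v_R$ be a uniformly random orthonormal family in $\mathbb R^d$. A randomized adaptive procedure may reveal vectors of the family. It may also make up to $T'$ measurements, each of which returns $(\langle v_j,w\rangle)_{j\le R}$ for a chosen $w\in2\mathcal W$. Suppose $d\ge R+T'+16RT'/\sigma^2$. Then, with probability at least $3/4$, every measured $w$ satisfies $|\langle v_j,w\rangle|\le\sigma$ for all $j$ not yet revealed.*

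*Proof.* Fix $j$, and condition on the other vectors and on the coins of the procedure. Then $v_j$ is uniform on the unit sphere of their orthogonal complement. Stop the procedure just before it reveals $v_j$.

Project the measured points onto this complement, and orthonormalize them successively as $u_1,u_2,\dots$. Each $u_l$ is determined by the earlier inner products with $v_j$. Given these, the component of $v_j$ orthogonal to $u_1,\dots,u_{l-1}$ is uniform on a sphere of radius at most one, in dimension at least $d-R-T'$. Hence
$$\mathbb E\sum_l\langle v_j,u_l\rangle^2\le\frac{T'}{d-R-T'}\le\frac{\sigma^2}{16R}.$$
Every measured $w$ has $\langle v_j,w\rangle^2\le4\sum_l\langle v_j,u_l\rangle^2$. Markov's inequality and a union bound over $j$ finish the proof. ∎

**Lemma B.5.** *Suppose $\tau_1,\dots,\tau_k\in[0,\infty]$ satisfy $\Pr(\tau_j\le t\mid\tau_1,\dots,\tau_{j-1})\le\theta t$ for all $t\ge0$. Then $\Pr(\sum_j\tau_j\le B)\le(e\theta B/k)^k$.*

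*Proof.* For $z>0$, the conditional mean of $e^{-z\tau_j}$ is at most $\int_0^\infty ze^{-zt}\,\theta t\,dt=\theta/z$. The probability is therefore at most $e^{zB}(\theta/z)^k$. Take $z=k/B$. ∎

**Lemma B.6** (Achlioptas, 2003). *Fix $r\in\mathbb R^d$, and let $v_1,\dots,v_\ell$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. With probability at least $1-2e^{-\ell/24}$,*
$$\tfrac12\|r\|^2\le\frac d\ell\sum_{l\le\ell}\langle r,v_l\rangle^2\le\tfrac32\|r\|^2.$$
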